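# Towards Spectrum-Adaptive Least-Squares for CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares solvers for canonical correlation analysis (CCA) slow down when the relative gap $\gamma$ after the $k$-th correlation is small. Truly alternating least-squares takes about $1/\gamma$ iterations over the full data, and accelerated solvers take about $1/\sqrt\gamma$. We propose **edge-adaptive least-squares**, which keeps the accelerated iteration count but works on mini-batches. The batch size is governed by $\sum_j(\gamma+\Delta_j)^{-3/2}$, where $\Delta_j$ is the relative distance by which the $j$-th correlation lies below the $k$-th. Up to logarithms, the algorithm matches the accelerated bounds on every input, and it is polynomially faster on tall data whose correlations thin out near the top. For example, on $n$ well-conditioned samples in dimension $d$, with constant $k$, constant leading correlations and a square-root spectral edge, it takes $\tilde O(nd+d^2/\sqrt\gamma)$ time. A lower bound shows that, in high dimension, its number of sample accesses is optimal up to logarithms for each edge exponent in $[0,3/2]$.

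## 1 Introduction

CCA extracts the most correlated linear features from two views of the same observations. For data matrices $X\in\mathbb R^{d_x\times n}$ and $Y\in\mathbb R^{d_y\times n}$ with columns $x_i,y_i$, and regularizers $r_x,r_y>0$, put

$$C_{xy}=\tfrac1nXY^\top,\qquad C_{xx}=\tfrac1nXX^\top+r_xI,\qquad C_{yy}=\tfrac1nYY^\top+r_yI .$$

The top-$k$ canonical subspaces $(U,V)$ solve

$$\max_{\Phi^\top C_{xx}\Phi=\Psi^\top C_{yy}\Psi=I_k}\operatorname{tr}(\Phi^\top C_{xy}\Psi).\tag{1}$$

After whitening, they are the leading singular subspaces of $C=C_{xx}^{-1/2}C_{xy}C_{yy}^{-1/2}$. Let $1\ge\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $C$, padded with zeros, and let

$$\Delta_j=\max\{0,\,1-\sigma_j/\sigma_k\},\qquad 0<\gamma\le\min\{\Delta_{k+1},1/2\}.$$

We write $d=d_x+d_y$ and $\mathrm{nnz}=\mathrm{nnz}(X)+\mathrm{nnz}(Y)+n+d$. The larger of the condition numbers of $C_{xx}$ and $C_{yy}$ is $\kappa$. The error $\theta$ of $(\Phi,\Psi)$ is the largest principal angle between $\Phi$ and $U$ or between $\Psi$ and $V$, in the metrics $C_{xx}$ and $C_{yy}$.

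Xu and Li [20, Theorem 1] proved that truly alternating least-squares (TALS) reaches $\tan\theta\le\epsilon$ in time

$$\tilde O\Big(\frac k\gamma\big(\sqrt\kappa\,\mathrm{nnz}+kd\big)\log\frac1\epsilon\Big).$$

(Their theorem displays $\kappa$, but their Lemma 2 supports $\sqrt\kappa$.) LazyCCA [2] has $1/\sqrt\gamma$ in place of $1/\gamma$. These bounds are the same whether one correlation or thousands lie just below $\sigma_k$. This raises a question:

*Can a CCA solver pay only for the correlations that actually compete with the top $k$?*

We show that it can. In *edge-adaptive least-squares (EALS)*, the $j$-th correlation contributes about $\sigma_k^{-2}(\gamma+\Delta_j)^{-3/2}$ samples to each mini-batch. The algorithm does not need to know the individual $\Delta_j$, and the guarantee holds for arbitrary data.

Say that the spectrum has edge exponent $\beta$ if $O(dt^\beta)$ of the $\Delta_j$ are at most $t$, for all $t\ge\gamma$. A bounded density of correlations has $\beta=1$. A density that vanishes like a square root has $\beta=3/2$. Table 1 compares the resulting bounds. Its last entry equals the size of the input.

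**Table 1:** Running times up to logarithms, for dense data with $n\ge d$, effective dimension of order $d$, and $k,\kappa,1/\sigma_k=O(1)$.

| Method | Time | At $n=d^{4/3}$, $\gamma=d^{-2/3}$ |
|---|---|---|
| TALS [20] | $nd/\gamma$ | $d^3$ |
| LazyCCA [2] | $nd/\sqrt\gamma$ | $d^{8/3}$ |
| Doubly stochastic CCA [2, 18] | $nd+n^{3/4}d^{3/2}/\sqrt\gamma$ | $d^{17/6}$ |
| Shift-and-invert, PCA only [8] | $nd+n^{3/4}d^{5/4}/\sqrt\gamma$ | $d^{31/12}$ |
| **EALS**, $\beta=1$ | $nd+n^{1/2}d^{3/2}/\sqrt\gamma$ | $d^{5/2}$ |
| **EALS**, $\beta=3/2$ | $nd+d^2/\sqrt\gamma$ | $d^{7/3}$ |

Section 2 reviews earlier work. Section 3 gives the algorithm and the main theorem, Section 4 the lower bound, and Section 5 the limitations. All proofs are in the supplementary material.

## 2 Related Work

Alternating least-squares was analyzed for $k=1$ in [18] and for blocks in [9]. TALS [20] couples the two updates and halves the block size. Momentum later gave an essentially square-root dependence on the gap [13, 21], and [1] recently weakened the noise conditions of the accelerated power method. These methods read all the data in every iteration.

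The closest running times come from shift-and-invert. With $\kappa'=2\max_i\{\|x_i\|^2,\|y_i\|^2\}/\lambda_{\min}(\operatorname{diag}(C_{xx},C_{yy}))$, LazyCCA [2] attains

$$\tilde O\Big(\frac{k\,\mathrm{nnz}\,(1+\sqrt{\kappa'/n})+k^2d}{\sqrt\gamma}\Big)\quad\text{and}\quad\tilde O\Big(k\,\mathrm{nnz}\Big(1+\frac{\sqrt{\kappa'}}{\sqrt{\gamma\sigma_k}\,(\mathrm{nnz}/kd)^{1/4}}\Big)\Big).\tag{2}$$

For principal component analysis (PCA), variance reduction was developed in [8, 14, 19]. None of these guarantees depends on how the spectrum thins out near its top.

We reuse several ideas: the shift search of [8], deflation [2], restarts from an exact residual [11], acceleration around a regularized problem [7], and the Riccati equation for singular subspaces [17]. Estimating sampling scores with random right-hand sides follows [16], and doing so along a chain of regularizers follows [12].

Our momentum scheme is a corner algorithm in the sense of Yarotsky [22]. He introduced such schemes, expressed their noise by Parseval's identity, and derived asymptotic rates for least-squares with power-law spectra. What we add is a finite-time guarantee for sums of indefinite matrices, sampling scores matched to it, and the resulting bound for CCA. Our lower bound uses a planted spike, as in [15], and Gaussian conditioning, as in [4].

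## 3 Edge-Adaptive Least-Squares (EALS)

We count exact arithmetic operations. With $p$ the failure probability, $\tilde O$ hides factors polylogarithmic in $n,d,\kappa,1/\gamma,1/\sigma_k,1/p$ and $\log(1/\epsilon)$.

A *solver of cost $\mathcal T$* for $K\succ0$ takes $b$ and an accuracy $\zeta\le1/2$. In time $O(\mathcal T\log\frac1\zeta)$, it returns $w$ with $\mathbb E\|w-K^{-1}b\|_K^2\le\zeta^2\|K^{-1}b\|_K^2$, where $\|w\|_K^2=w^\top Kw$.

**Shifted systems.** Let

$$A=\begin{pmatrix}0&C_{xy}\\C_{xy}^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}C_{xx}&0\\0&C_{yy}\end{pmatrix}.$$

Suppose $\Phi,\Psi$ have at most $k$ columns each, possibly none, and are orthonormal in their metrics. Let $A'$ be $A$ with $C_{xy}$ replaced by $(I-C_{xx}\Phi\Phi^\top)C_{xy}(I-\Psi\Psi^\top C_{yy})$. EALS solves linear systems in

$$K=K(\Phi,\Psi,\lambda)=B-A'/\lambda=K_0+\sum_{i=1}^nZ_iJZ_i^\top,\tag{3}$$

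$$Z_i=\frac1{\sqrt n}\begin{pmatrix}x_i&0\\0&y_i\end{pmatrix},\qquad J=\begin{pmatrix}1&-1/\lambda\\-1/\lambda&1\end{pmatrix}.$$

The matrix $K_0$ is diagonal plus rank $O(k)$, and is always applied exactly. A mini-batch drawn independently from probabilities $\pi_i$ replaces the sum in (3) by the batch average of $Z_iJZ_i^\top/\pi_i$.

We precondition with any $R$ such that $2B\preceq R\preceq20B$. For our default choice, applying $R^{-1}$ means solving one ridge least-squares problem per view on sketched data.

**Fractional momentum.** Gradient descent sets the first difference of the iterates equal to the residual. Undamped heavy-ball momentum does the same with the second difference. Algorithm 1 uses a difference of order $\alpha$ slightly below two. This keeps the accelerated rate, while noise in a direction of curvature $h$ accumulates variance only about $h^{-3/2}$.

---
**Algorithm 1** Fractional momentum (FM)

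1. **Input:** $b$, matrices with $\mu R\preceq K\preceq R$, and a random matrix $\hat K$ with mean $K$.
2. Set $L=\max\{2,\ln\frac1\mu\}$, $\alpha=2-\frac1L$, $T=\lceil1350L^2/\sqrt\mu\rceil$ and $w_0=0$. Write $(1-z)^\alpha=\sum_jc_jz^j$.
3. For $t=0,\dots,T-2$, draw a fresh copy $\hat K_t$ and set
$$w_{t+1}=-\sum_{j=1}^{t+1}c_jw_{t+1-j}+R^{-1}(b-\hat K_tw_t),$$
applying $R^{-1}$ with its solver at accuracy $\mu/(50L)$.
4. **Output:** the average of $w_0,\dots,w_{T-1}$.
---

Restarting Algorithm 1 on the exact residual gives the *FM solver*.

**Sampling.** The factor $h^{-3/2}$ also determines the sampling probabilities. Algorithm 2 learns them while lowering a regularizer $\delta$. It stops once a solve would cost more than $\tilde O(1)$ passes over the data. Systems in $K+\delta R$ use the preconditioner $2R$ and $\mu=\delta/2$.

---
**Algorithm 2** Building a solver for (3)

1. Set $\delta=1$ and all $\hat\tau_i=0$. Let $\mathcal S$ be the FM solver for $K+R$ with exact products.
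2. For $\tilde O(1)$ independent $g\sim N(0,B)$, use $\mathcal S$ to compute $v\approx(K+\delta R)^{-1}g$. Add to each $\hat\tau_i$ the average of $\sqrt\delta\,\|Z_i^\top v\|^2$. Set $\hat W=\|J\|^2\sum_i\hat\tau_i$.
3. Let $s=\max_i(\mathrm{nnz}(x_i)+\mathrm{nnz}(y_i))$. If $\delta\le\gamma$ or $s\hat W\ge\sqrt\delta\,\mathrm{nnz}$, go to step 5.
4. Halve $\delta$. Let $\mathcal S$ be the FM solver for $K+\delta R$ with $\pi_i\propto\hat\tau_i$ and batch size $\lceil c_*L^2\hat W\rceil$, for a large absolute constant $c_*$. Go to step 2.
5. **Output:** the FM solver for $K$ with exact products and preconditioner $K+\delta R$, the latter solved by $\mathcal S$.
---

Algorithm 3 first finds rough subspaces by deflation and then refines all columns together. The parameter $q=\tilde O(1)$ and the solve accuracies are fixed in the proof. They use $\gamma$ and, only inside logarithms, a lower bound on $\sigma_k$.

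---
**Algorithm 3** EALS-CCA

1. Start with $\Phi$ empty and repeat $k$ times:
   - (a) Set $\lambda=2$.
   - (b) Let $K=K(\Phi,\emptyset,\lambda)$ and draw $g\sim N(0,B)$. Compute $w_1\approx K^{-1}g$ and $w_{t+1}\approx K^{-1}Bw_t$ for $t<q$. Set $\hat h=\sqrt2\,\|w_q\|_B^{-1/q}$.
   - (c) If $\hat h>\gamma$, divide $\lambda$ by $1+\hat h/4$ and return to (b).
   - (d) Orthonormalize the first $d_x$ coordinates of $w_q$ against $\Phi$ in the metric $C_{xx}$, and append the result to $\Phi$.
2. Obtain $\Psi$ in the same way, with the views exchanged.
3. Repeat $\lceil\log_2\frac1\epsilon\rceil$ times:
   - (a) Rotate the bases so that $\Phi^\top C_{xy}\Psi=\operatorname{diag}(\lambda_1,\dots,\lambda_k)\succeq0$.
   - (b) For each stacked column $w=(\phi_i;\psi_i)$, approximate the correction $K(\Phi,\Psi,\lambda_i)^{-1}(Aw/\lambda_i-Bw)$.
   - (c) Add all $k$ corrections, then orthonormalize each basis in its metric.
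4. **Output:** $(\Phi,\Psi)$.
---

Let $D\le d$ be an integer upper bound on the effective dimension $\operatorname{tr}(B^{-1}\sum_iZ_iZ_i^\top)$. The choice $D=d$ is always valid. Define

$$W(\delta)=\frac1{\sigma_k^2}\sum_{j=1}^D\frac1{(\delta+\Delta_j)^{3/2}},\qquad \mathcal E=\min\Big\{\mathrm{nnz},\ \min_{\gamma\le\delta\le1}\big(\sqrt\delta\,\mathrm{nnz}+sW(\delta)\big)\Big\}.$$

**Theorem 1** *Let $\epsilon,p\in(0,1/2)$. Suppose $R$ can be applied in time $O(\mathcal T)$ and has a solver of cost $\mathcal T$. With probability at least $1-p$, EALS-CCA returns $\Phi,\Psi$ with $\Phi^\top C_{xx}\Phi=\Psi^\top C_{yy}\Psi=I_k$ and $\tan\theta\le\epsilon$ in time*

$$\tilde O\Big(\frac k{\sqrt\gamma}\,(\mathcal E+\mathcal T+kd)\log\frac1\epsilon\Big).$$

*A suitable $R$ with $\mathcal T=\tilde O(\sqrt\kappa\min\{\mathrm{nnz},dD\})$ can be built within the same time and failure probability. In particular, the running time is at most*

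$$\tilde O\Big(\Big[k\,\mathrm{nnz}+\frac k{\sqrt\gamma}\Big(\frac s{\sigma_k^2}\sum_{j=1}^D(\gamma+\Delta_j)^{-3/2}+\sqrt\kappa\,dD+kd\Big)\Big]\log\frac1\epsilon\Big).$$

Since $\mathcal E\le\mathrm{nnz}$, this improves the TALS bound by at least $1/\sqrt\gamma$, up to logarithms. Taking $R=2B$ with the stochastic solver used in [2] recovers the first bound in (2). The further gain depends on the edge of the spectrum.

**Corollary 1** *Suppose that, for a constant $a$ and some $\beta\in[0,3/2]$,*

$$\#\{j\le D:\Delta_j\le t\}\le aDt^\beta\qquad\text{for all }t\in[\gamma,1].\tag{4}$$

*Then*

$$\frac{\mathcal E}{\sqrt\gamma}=\tilde O\Big(\mathrm{nnz}\Big(1+\frac{\rho^{1/(4-2\beta)}}{\sqrt\gamma}\Big)\Big),\qquad\rho=\frac{sD}{\sigma_k^2\,\mathrm{nnz}}.$$

For dense data with $\sigma_k=\Omega(1)$ we have $\rho=O(d/n)$, which gives Table 1. Every input satisfies (4) with $\beta=0$, where the exponent $1/4$ is the one known for PCA [8]. Each $\beta>0$ improves on it.

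PCA is the case $X=Y$, with regularizers of the order of the top eigenvalue, so the improvement applies there too. At $\beta=1$ the time is $\tilde O(d(n+d/\gamma))$. Shamir [14] asked whether such a $1/\gamma$ dependence is possible.

## 4 Optimality for Each Edge Exponent

We consider algorithms that access the data through mini-batch products:

- A *forward query* chooses a vector $v$ and a set $\mathcal I$ of samples. It returns $(x_i^\top v)_{i\in\mathcal I}$ and costs $|\mathcal I|$.
- A *backward query* chooses $v\in\mathbb R^n$. It returns $Xv$ and costs nothing.

The same queries are available for $Y$. Queries may be adaptive and randomized, and all other computation is free. The number of queries must be limited, because $2n$ backward queries reveal the whole input.

**Theorem 2** *There are absolute constants $a,c>0$ with the following property. Let $\beta\in[0,3/2]$, $n\ge4d$, $\gamma\le c(d/n)^{1/(2-\beta)}$ and $d\ge\gamma^{-10}$. Consider the inputs with $k=1$, $I\preceq B\preceq10I$, $\sigma_1\ge1/2$ and $\Delta_2\ge\gamma$ that satisfy (4) with $D=d$. Suppose an algorithm makes at most $d^{1/5}$ queries and achieves $\tan\theta\le1$ with probability at least $1/2$ on each such input. Then its worst-case cost on these inputs is at least*

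$$c\,\frac n{\sqrt\gamma}\Big(\frac dn\Big)^{1/(4-2\beta)}\log d .$$

EALS belongs to this model. Take $R=20I$, and use the upper bounds $nd$ and $d$ in place of $\mathrm{nnz}$ and $s$. It then makes $\tilde O(1/\sqrt\gamma)$ queries, and by Corollary 1 its cost matches Theorem 2 up to logarithms.

## 5 Discussion

We have bounded the cost of CCA through a sum over all competing correlations, and shown that the bound is tight across a range of spectral edges. The lower bound concerns one canonical pair, constant $\kappa$ and $\sigma_1$, and high dimension. We do not claim an optimal dependence on $k$, $\kappa$ or $\sigma_k$.

EALS is more elaborate than TALS. It needs a lower bound on the gap and stores up to $\tilde O(1/\sqrt\gamma)$ past iterates. We have not optimized its logarithmic factors, studied rounding errors, or run experiments. The finite-memory approximations in [22] may be a route to a practical version.

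## References

[1] P. Aguié, M. Even, L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.

[2] Z. Allen-Zhu, Y. Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. ICML, 2017.

[3] A. Bloemendal, B. Virág. Limits of spiked random matrices I. *Probab. Theory Related Fields*, 2013.

[4] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[5] M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP, 2016. arXiv:1507.02268.

[6] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[7] R. Frostig, R. Ge, S. Kakade, A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. ICML, 2015.

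[8] D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli, A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. ICML, 2016.

[9] R. Ge, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. ICML, 2016.

[10] E. Hairer, C. Lubich, M. Schlichte. Fast numerical solution of nonlinear Volterra convolution equations. *SIAM J. Sci. Stat. Comput.*, 1985.

[11] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

[12] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS, 2014.

[13] V. Mai, M. Johansson. Noisy accelerated power method for eigenproblems with applications. arXiv:1903.08742, 2019.

[14] O. Shamir. A stochastic PCA and SVD algorithm with an exponential convergence rate. ICML, 2015.

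[15] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[16] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. STOC, 2008.

[17] G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Review*, 1973.

[18] W. Wang, J. Wang, D. Garber, N. Srebro. Efficient globally convergent stochastic optimization for canonical correlation analysis. NIPS, 2016.

[19] P. Xu, B. He, C. De Sa, I. Mitliagkas, C. Ré. Accelerated stochastic power iteration. AISTATS, 2018.

[20] Z. Xu, P. Li. Towards practical alternating least-squares for CCA. NeurIPS, 2019.

[21] Z. Xu, P. Li. On the faster alternating least-squares for CCA. AISTATS, 2021.

[22] D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.

---

# Supplementary Material

**Notations** Unmarked norms are Euclidean or spectral, and $\asymp$ means equality up to absolute constant factors. In the proof of Theorem 1, iterates and bases are whitened, so $\Phi$ and $\Psi$ have orthonormal columns. Then

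$$C'=(I-\Phi\Phi^\top)C(I-\Psi\Psi^\top),\qquad S=B^{-1/2}KB^{-1/2}=I-\frac1\lambda\begin{pmatrix}0&C'\\C'^\top&0\end{pmatrix}.$$

Call $K$ *admissible* if $\lambda\ge(1-\gamma/4)\sigma_k$ and $\|C'\|\le(1-\gamma/4)\lambda$. In that case $\frac\gamma4I\preceq S\preceq2I$. Lemmas 1–3 follow the proofs of the theorems.

### Proof of Theorem 1

By Lemma 2, a solver for an admissible $K$ has construction time and cost $\tilde O((\mathcal E+\mathcal T+kd)/\sqrt\gamma)$. We show that Algorithm 3 makes $\tilde O(k\log\frac1\epsilon)$ solves, all admissible, and that inverse-polynomial relative accuracy suffices. By Markov's inequality and a union bound, we may assume that all solves reach that accuracy in the whitened Euclidean norm. This costs only logarithmic factors.

Let $e_0=\gamma\sigma_k/(100\sqrt k)$, and let $\xi$ be a small constant multiple of $e_0\gamma\sigma_k/k$.

*Shift search.* Suppose $\Phi$ has $j<k$ columns, and put $C_j=(I-\Phi\Phi^\top)C$. Interlacing gives $\sigma_{k-j}(C_j)\ge\sigma_k$. Let $h=1-\|C_j\|/\lambda$ be the least eigenvalue of $S$. Assume $h\ge\gamma/4$, which holds at $\lambda=2$ and implies admissibility.

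Step 1(b) is inverse iteration on $S$ from $w_0=B^{-1/2}g\sim N(0,I)$. For a polynomially large $\Gamma$, with the required probability, $\|w_0\|\le\Gamma$ and $w_0$ has a component of size at least $1/\Gamma$ on a bottom eigenvector. If each solve has relative error $\zeta$, induction gives

$$\|w_q-S^{-q}w_0\|\le((1+\zeta)^q-1)h^{-q}\|w_0\|\le\xi h^{-q}/\Gamma\qquad\text{for }\zeta=\frac{\xi}{2q\Gamma^2}.\tag{5}$$

Hence $h^q\|w_q\|\in[1/(2\Gamma),2\Gamma]$. Choose $q=O(\log(\Gamma/\xi))$ with $(2\Gamma)^{1/q}\le\sqrt2$ and $(4/5)^q\le\xi/\Gamma^2$. Then $h\le\hat h\le2h$.

If $\hat h>\gamma$, the next least eigenvalue is $h'=h-(1-h)\hat h/4\ge h/2>\gamma/4$, so the assumption persists. Moreover,

$$\frac{h'}{1-h'}\le\frac{3+h}{4+h}\cdot\frac h{1-h}\le\frac45\cdot\frac h{1-h}.$$

The ratio $h/(1-h)$ starts below $2/\sigma_k$. The search therefore ends after $O(\log\frac1{\gamma\sigma_k})$ shifts, with $h\le\gamma$.

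*Deflation.* We show by induction that $\sigma_{k-j+1}(C_j)\le\sigma_{k+1}+O(j\xi)\le(1-\gamma/2)\sigma_k$. Given this for $j$, at the last shift every eigenvalue of $S$ beyond the lowest $k-j$ is at least

$$1-(1-\gamma/2)(1-h)\ge\tfrac54h .$$

The lowest $k-j$ eigenvectors are the stacked leading singular pairs of $C_j$, divided by $\sqrt2$. By (5) and the choice of $q$, the vector $w_q/\|w_q\|$ is within $O(\xi)$ of their span.

Let $\Pi_j$ project onto the top $k-j$ left singular vectors of $C_j$. Its range is orthogonal to $\Phi$. So the appended column $\phi$ is within $O(\xi)$ of a unit vector $\bar\phi$ in that range, and $C_{j+1}=(I-\phi\phi^\top)C_j$ is within $O(\xi)$ of

$$(\Pi_j-\bar\phi\bar\phi^\top)C_j+(I-\Pi_j)C_j .$$

These two terms have orthogonal row spaces and orthogonal column spaces. The first has $k-j-1$ nonzero singular values, all at least $\sigma_k$. The second has norm $\sigma_{k-j+1}(C_j)$. Weyl's inequality completes the induction, and Wedin's $\sin\Theta$ theorem gives

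$$\|\Pi_{j+1}-\Pi_j+\phi\phi^\top\|=O\big(\xi/(\gamma\sigma_k)\big).$$

Summing over $j$, with $\Pi_k=0$, yields $\|\Pi_0-\Phi\Phi^\top\|=O(k\xi/(\gamma\sigma_k))$. The same argument applies to $\Psi$. Thus step 3 starts with $\tan\theta\le e_0$.

*Refinement.* Suppose $e=\tan\theta\le e_0$, and let $\Lambda=\Phi^\top C\Psi=\operatorname{diag}(\lambda_i)$. Weyl's inequality gives $\lambda_i\ge\sigma_k-2e$ and $\|C'\|\le\sigma_{k+1}+2e$, so all $k$ systems are admissible.

The target subspaces have bases $\Phi+E_x$ and $\Psi+E_y$ with $\Phi^\top E_x=0$, $\Psi^\top E_y=0$ and $\|E_x\|,\|E_y\|\le e$. The residuals $N_x=C\Psi-\Phi\Lambda$ and $N_y=C^\top\Phi-\Psi\Lambda$ have norm at most one. Since $C$ maps one target onto the other,

$$C(\Psi+E_y)=(\Phi+E_x)(\Lambda+N_y^\top E_y),$$

where the last factor is identified by multiplying by $\Phi^\top$. Projecting off $\Phi$, and arguing symmetrically for $C^\top$, gives

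$$E_x\Lambda-C'E_y=N_x-E_xN_y^\top E_y,\qquad E_y\Lambda-C'^\top E_x=N_y-E_yN_x^\top E_x .$$

Step 3(b) solves the $i$-th column of these equations without the quadratic terms. Its matrix $\lambda_iS$ has an inverse of norm at most $5/(\gamma\sigma_k)$. The exact correction is therefore within $8e^2/(\gamma\sigma_k)\le0.08e/\sqrt k$ of the $i$-th column of $(E_x;E_y)$, and has norm at most $1.5e$.

With relative solve error $1/(100\sqrt k)$, the matrix of corrections is within $e/10$ of $(E_x;E_y)$. The target bases have least singular value at least one, so the new error is at most $e/2$. After all rounds, $\tan\theta\le\epsilon$.

*Remaining costs.* Orthonormalization, rotation and the low-rank factors of $K_0$ cost $O(k\,\mathrm{nnz}+k^2d)$ per refinement round. They cost the same in total in steps 1–2, where they are updated one column at a time. A draw from $N(0,B)$ costs $O(\mathrm{nnz})$, using the factor $[X/\sqrt n,\ \sqrt{r_x}I]$ and its analogue for $Y$. These costs fit the bound because $\mathcal E\ge\sqrt\gamma\,\mathrm{nnz}$.

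*Preconditioner.* We use [5, Theorem 1 and Section 2.1]. There is a random $\Pi$ with $\tilde O(D)$ rows and $\tilde O(1)$ nonzeros per column such that, for any fixed $M$ with $n$ rows, with probability at least $1-p/4$,

$$\|M^\top\Pi^\top\Pi M-M^\top M\|\le\tfrac14\big(\|M\|^2+\|M\|_F^2/D\big).$$

Take $M=X^\top C_{xx}^{-1/2}/\sqrt n$, for which $\|M\|\le1$ and $\|M\|_F^2\le D$. Then $\hat C_{xx}=X\Pi^\top\Pi X^\top/n+r_xI$ lies between $\frac12C_{xx}$ and $\frac32C_{xx}$. Define $\hat C_{yy}$ likewise and set $R=4\operatorname{diag}(\hat C_{xx},\hat C_{yy})$.

The sketches take $\tilde O(\mathrm{nnz})$ time and have $\tilde O(\min\{\mathrm{nnz},dD\})$ nonzeros. Conjugate gradients on each block gives the stated $\mathcal T$. The last bound of the theorem follows by taking $\delta=\gamma$ in $\mathcal E$. $\square$

### Proof of Corollary 1

Grouping the $\Delta_j$ dyadically gives $W(\delta)=\tilde O(\sigma_k^{-2}D\delta^{\beta-3/2})$ for $\delta\in[\gamma,1]$. If $\rho\le1$, take $\delta=\max\{\gamma,\rho^{1/(2-\beta)}\}$, for which $sW(\delta)=\tilde O(\sqrt\delta\,\mathrm{nnz})$. If $\rho>1$, use $\mathcal E\le\mathrm{nnz}$. $\square$

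### Proof of Theorem 2

*The instance.* Set

$$m=\Big\lfloor\tfrac d2(d/n)^{\beta/(2-\beta)}\Big\rfloor,\qquad\delta=\sqrt{m/n},\qquad\eta=\sqrt{200\gamma/\delta},\qquad\vartheta=(1+\eta)\delta .$$

Then $\delta\asymp(d/n)^{1/(2-\beta)}$, $\delta\le1/2$ and $m\asymp d\delta^\beta$. For small $c$ we also have $\eta\le1/8$, $m\ge\gamma^{-8}$ and $Q:=d^{1/5}+1\le m^{1/4}$.

Let $u\in\mathbb R^m$, $g\in\mathbb R^n$ and $G\in\mathbb R^{m\times n}$ have independent standard normal entries. Take $r_x=r_y=1$ and

$$X=Y=\sqrt{\vartheta/m}\;ug^\top+G,\tag{6}$$

padded with zero rows to total dimension $d$. By Lemma 3, this input is in the class with probability at least $0.99$.

Let $\mathcal C$ be the algorithm's worst-case cost on the class. On other inputs, stop it before it exceeds either budget. Let $v$ be its output $\Phi$, scaled to unit Euclidean norm and restricted to the first $m$ coordinates. Append a last forward query on $v$ with $\mathcal I=\emptyset$.

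*Success forces overlap with $u$.* Let $\hat u$ be a top unit eigenvector of $XX^\top$, which spans the canonical direction. Since $\kappa\le10$, success on the class implies $(\hat u^\top v)^2\ge1/20$.

Given $u$, the columns of $X$ are independent $N(0,I+\vartheta uu^\top/m)$. The posterior density of $u$ given $X$ therefore depends only on $\|u\|$ and $u^\top XX^\top u$. It is invariant under flipping the component along $\hat u$, which cancels the cross term in $(u^\top v)^2$. By Lemma 3,

$$\mathbb E(u^\top v)^2\ge\mathbb E\big[(u^\top\hat u)^2(\hat u^\top v)^2\big]=\Omega(m\gamma^2).\tag{7}$$

*A stronger oracle.* Fix the algorithm's random seed. By Gram–Schmidt, maintain orthonormal bases $F$ and $\bar F$ of the forward and backward query vectors. The oracle reveals the following:

- For a new column $f$ of $F$, it reveals $f^\top u$.
- For each sample $i$ of a forward query, in turn, it reveals $F^\top x_i$.
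- For a new column $\bar f$ of $\bar F$, it reveals $\bar f^\top g$ and then $X\bar f$.

This determines the original answers. Let $F_{(i)}$ be the basis $F$ at the last access to sample $i$, or the empty basis if there was none.

Each revealed number is a linear functional of $(u,g,G)$ whose coefficients are determined by earlier information. By induction, the posterior is the standard Gaussian conditioned on these linear equations. Treating the revealed overlaps as constants, the equations split into two groups that involve independent variables.

1. The values $F^\top u$ and $(I-FF^\top)X\bar F$ involve only $u$ and $(I-FF^\top)G$. They give $u$ the posterior covariance $\Sigma_u=(I-FF^\top)/(1+\vartheta\|\bar F^\top g\|^2/m)$.
2. The values $F_{(i)}^\top x_i$, $\bar F^\top g$ and $F^\top X\bar F$ involve only $g$ and $F^\top G$. The first of these give $g_i$ the variance $1/(1+\vartheta\|F_{(i)}^\top u\|^2/m)$. The rest are at most $Q+Q^2$ scalars. Each lowers the covariance $\Sigma_g$ by a rank-one matrix of norm at most one.

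The vector $F^\top u$ is known, so $\mathbb E\|F^\top u\|^2$ is at most the expected squared norm of the posterior mean of $u$. The latter equals $\mathbb E\operatorname{tr}(I-\Sigma_u)$. The same reasoning applies to $g$. Hence, at any stopping time of the run,

$$\mathbb E\|F^\top u\|^2\le Q+\vartheta\,\mathbb E\|\bar F^\top g\|^2,\qquad\mathbb E\|\bar F^\top g\|^2\le Q+Q^2+\frac\vartheta m\sum_i\mathbb E\|F_{(i)}^\top u\|^2.\tag{8}$$

*Overlap grows slowly.* End phase $r$ after $r\lfloor n/2\rfloor$ sample accesses, or at termination if that comes first. Let $P_r=\mathbb E\|F^\top u\|^2$ at that time, with $P_0=0$. At least half of the samples are untouched during phase $r$, so the sum in (8) is at most $\frac n2(P_r+P_{r-1})$. Since $\vartheta\le1$ and $\vartheta^2n/m=(1+\eta)^2$,

$$P_r\le3Q^2+\tfrac12(1+\eta)^2(P_r+P_{r-1}).$$

For $\eta\le1/8$ this gives $P_r\le(1+6\eta)P_{r-1}+9Q^2$, and so $P_r\le2\sqrt m\,\eta^{-1}e^{6\eta r}$.

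The run ends by phase $r=\lfloor3\mathcal C/n\rfloor+1$. Average over seeds and compare with (7). As $\eta\ge\gamma$, we get $e^{6\eta r}=\Omega(\sqrt m\,\gamma^3)=\Omega(m^{1/8})$. Therefore $\mathcal C=\Omega(n\eta^{-1}\log m)=\Omega(n\sqrt{\delta/\gamma}\,\log d)$, as claimed. $\square$

### Lemmas

**Lemma 1** *Let $0\prec\mu R\preceq K\preceq R$ and $\mathbb E\hat K=K$. Put $H=R^{-1/2}KR^{-1/2}$ and $\hat H=R^{-1/2}\hat KR^{-1/2}$. Suppose that for all $w$,*

$$\mathbb E\|H^{-3/4}(\hat H-H)w\|^2\le\nu\|w\|^2,\qquad\nu=10^{-3}L^{-2}.\tag{9}$$

*Let $\mathcal T_K$ be the time to apply $K$, $\mathcal T_{\hat K}$ the time to draw and apply $\hat K$, and $\mathcal T_R$ the cost of a solver for $R$. Then the FM solver for $K$ has cost $\mathcal T_K+\mu^{-1/2}(\mathcal T_{\hat K}+\mathcal T_R+d)$, up to a factor polynomial in $L$.*

**Proof** *A scalar estimate.* Fix $h\in[\mu,1]$ and let $f(z)=(1-z)^\alpha+zh$. We first show that $f$ has no zero in the closed unit disc. It is positive on $[-1,1]$. If $|z|\le1$ and $\arg z=\omega\in(0,\pi)$, then $0<-\arg(1-z)\le(\pi-\omega)/2$. Thus $(1-z)^\alpha/z$ has argument in $(-\pi,0)$ and cannot equal $-h$. Conjugation covers the lower half of the disc.

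Now let $z=e^{\mathrm i\pi x}$ with $x\in(0,1]$, and put $y=|1-z|^\alpha\ge x^\alpha\ge x^2$. We claim that

$$|f(z)|\ge\frac{y+h}{4L}.\tag{10}$$

The argument of $(1-z)^\alpha/z$ is $-\pi+\pi(1-x)/(2L)$. For $x\le1/2$, the inequality $|ye^{\mathrm i\varphi}+h|\ge(y+h)\cos(\varphi/2)$ gives $|f(z)|\ge(y+h)\sin\frac\pi{8L}$, which implies (10). For $x\ge1/2$ we have $y\ge2^{3/4}>5h/3$, so $|f(z)|\ge y-h\ge(y+h)/4$.

*Error decomposition.* Multiply the iterates by $R^{1/2}$ and scale so that the solution $w^\star$ has norm one. Let $\xi_t=(\hat H_t-H)w_t$, and let $\eta_t$ be the error of the solve in $R$. In terms of formal generating functions, the recurrence reads

$$(1-z)^\alpha w(z)=z\Big(\frac{Hw^\star}{1-z}-Hw(z)-\xi(z)+\eta(z)\Big).$$

With $G(z)=((1-z)^\alpha I+zH)^{-1}=\sum_tG_tz^t$, it follows that

$$w(z)-\frac{w^\star}{1-z}=-(1-z)^{\alpha-1}G(z)w^\star-zG(z)\xi(z)+zG(z)\eta(z).\tag{11}$$

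Let $\Sigma=\sum_{t<T}\mathbb E\|w_t-w^\star\|^2$. It is finite, and $\sum_{t<T}\mathbb E\|w_t\|^2\le2(\Sigma+T)$. For each term on the right of (11), we bound the expected sum of squared norms of its first $T$ coefficients.

For the first term, Parseval's identity and (10) give the bound

$$16L^2\int_0^1(y+\mu)^{-2/\alpha}dx\le16L^2\int_0^\infty\min\{x^{-2},\mu^{-2/\alpha}\}\,dx=32L^2\mu^{-1/\alpha}\le\frac{45L^2}{\sqrt\mu}.$$

The last step uses $1/\alpha-1/2\le1/(3L)$.

For the second term, the same two facts give

$$\sum_tG_t^2\preceq16L^2\int_0^\infty(x^2I+H)^{-2}dx=4\pi L^2H^{-3/2}.$$

The $\xi_t$ are martingale differences, so cross terms vanish. By (9), the bound is $8\pi L^2\nu(\Sigma+T)\le0.026(\Sigma+T)$.

For the third term, (10) shows that convolution with $(G_t)$ has $\ell_2$ operator norm at most $4L/\mu$. The accuracy of the solver gives

$$\mathbb E\|\eta_t\|^2\le\Big(\frac\mu{50L}\Big)^2\big(\mathbb E\|w_t-w^\star\|^2+\nu\,\mathbb E\|w_t\|^2\big).$$

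The bound is therefore $0.007(\Sigma+T)$.

Combining the three, $\Sigma\le135L^2/\sqrt\mu+0.1(\Sigma+T)$, so $\Sigma\le2T/9$. By convexity, the output has mean squared error below $1/4$.

*Cost.* Each restart thus divides the mean squared $R$-norm error by four. Hence $O(\log\frac1{\mu\zeta})$ restarts reach accuracy $\zeta$ in the $K$-norm. A restart uses one product with $K$, at most $T$ products with $\hat K$, and at most $T$ solves in $R$. The sums over past iterates form an online convolution, which divide and conquer with the FFT evaluates in $O(dT\log^2T)$ time [10]. $\square$

**Lemma 2** *Let $K$ be admissible. With probability at least $1-p$, Algorithm 2 outputs a solver for $K$ whose cost and construction time are both $\tilde O((\mathcal E+\mathcal T+kd)/\sqrt\gamma)$.*

**Proof** Discard samples with $Z_i=0$. Put $H=R^{-1/2}KR^{-1/2}$ and $\bar Z_i=R^{-1/2}Z_i$. Then $\frac\gamma{80}I\preceq H\preceq I$. The matrix $\sum_i\bar Z_i\bar Z_i^\top$ is at most $I$ and has trace at most $D$. Define the scores

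$$\tau_i(\delta)=\|(H+\delta I)^{-3/4}\bar Z_i\|_F^2,\qquad\ell_i(\delta)=\|(H+\delta I)^{-1}\bar Z_i\|_F^2 .$$

*Total score.* For $j>k$ we have $\Delta_j\ge\gamma$ and $\sigma_j(C')\le\sigma_j$. So the $j$-th smallest eigenvalue of $S$ is at least

$$1-\frac{1-\Delta_j}{1-\gamma/4}\ge\frac34\Delta_j .$$

By the Courant–Fischer theorem, the $j$-th smallest eigenvalue $h_j$ of $H$ is at least $\Delta_j/27$. This is trivially true for $j\le k$ as well. Ky Fan's maximum principle and $\|J\|\le3/\sigma_k$ now give

$$\|J\|^2\sum_i\tau_i(\delta)\le\|J\|^2\sum_{j\le D}(h_j+\delta)^{-3/2}=O(W(\delta)).\tag{12}$$

We prove by induction over the levels that $\mathcal S$ is a valid solver and that $\hat\tau_i\asymp\tau_i(\delta)$ after step 2. At $\delta=1$, the solver is valid by Lemma 1.

*From a solver to scores.* For the exact $v=(K+\delta R)^{-1}g$, the vector $Z_i^\top v$ is a centered two-dimensional Gaussian. Its mean squared norm lies in $[\ell_i(\delta)/20,\ \ell_i(\delta)/2]$. Averages of $\tilde O(1)$ copies estimate all these means within a factor of two, with the required probability.

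An error $e$ in $v$ changes $Z_i^\top v$ by at most $\|\bar Z_i\|_F\|e\|_R\le2\sqrt{\ell_i(\delta)}\,\|e\|_R$. So $\|e\|_R\le1/100$ suffices. Since $\mathbb E\|v\|_R^2\le d/\delta^2$, inverse-polynomial solver accuracy ensures this by Markov's inequality.

For $h\in[0,1]$ and dyadic $\delta\le1$,

$$\sum_{t\in\{1,\frac12,\dots,\delta\}}\frac{\sqrt t}{(h+t)^2}\asymp(h+\delta)^{-3/2},$$

because the terms decay geometrically away from $t\approx\max\{h,\delta\}$. Hence $\hat\tau_i\asymp\sum_t\sqrt t\,\ell_i(t)\asymp\tau_i(\delta)$. The constants do not depend on the level.

*From scores to the next solver.* After $\delta$ is halved, we still have $\tau_i(\delta)=O(\hat\tau_i)$. Let $\hat H$ be the estimate of $H$ from a batch of size $M$. Then

$$\mathbb E\|(H+\delta I)^{-3/4}(\hat H-H)w\|^2\le\frac{\|J\|^2}M\sum_i\frac{\tau_i(\delta)}{\pi_i}\|\bar Z_i^\top w\|^2=O\Big(\frac{\hat W}M\Big)\|w\|^2 .$$

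For large $c_*$, this verifies (9) for the pair $(K+\delta R,\,2R)$. Step 3 was passed, so $s\hat W<\sqrt{2\delta}\,\mathrm{nnz}$. By Lemma 1, the new solver has cost

$$\tilde O\big(\mathrm{nnz}+\delta^{-1/2}(sM+\mathcal T+kd)\big)=\tilde O\big(\mathrm{nnz}+\delta^{-1/2}(\mathcal T+kd)\big).\tag{13}$$

This completes the induction. The right side of (13) also bounds the cost at $\delta=1$.

*The last level.* There are $O(\log\frac1\gamma)$ levels, and the last has $\delta>\gamma/2$. We claim that $\sqrt\delta\,\mathrm{nnz}=O(\mathcal E)$ there. Clearly $\sqrt\delta\,\mathrm{nnz}\le\mathrm{nnz}$. Take any $\delta'\in[\gamma,1]$. If $\delta'\ge\delta$, then $\sqrt\delta\,\mathrm{nnz}\le\sqrt{\delta'}\,\mathrm{nnz}$. Otherwise $\delta>\gamma$, and the stopping rule together with (12) gives

$$\sqrt\delta\,\mathrm{nnz}\le s\hat W=O(sW(\delta))=O(sW(\delta')).$$

This proves the claim.

Finally, $\mu(K+\delta R)\preceq K\preceq K+\delta R$ with $\mu=\gamma/(\gamma+80\delta)$. Lemma 1 with exact products, combined with (13), bounds the cost of the output solver by

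$$\tilde O\Big(\sqrt{\delta/\gamma}\,\big(\mathrm{nnz}+\delta^{-1/2}(\mathcal T+kd)\big)\Big)=\tilde O\Big(\frac{\mathcal E+\mathcal T+kd}{\sqrt\gamma}\Big).$$

The construction makes $\tilde O(1)$ calls of cost (13), so it obeys the same bound. $\square$

**Lemma 3** *For small $c$ and large $a$, the following hold together with probability at least $0.99$: the input (6) belongs to the class of Theorem 2, and $(u^\top\hat u)^2=\Omega(m\gamma^2)$.*

**Proof** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $XX^\top/n$, so that $\sigma_j=\lambda_j/(1+\lambda_j)$. We use two published facts.

- $\Pr[\|G\|>\sqrt n+\sqrt m+t]\le e^{-t^2/2}$ [6].
- Given $u$, the singular values of $X$ are distributed as those of an $m\times m$ upper bidiagonal matrix $\Xi$ with independent entries [3]. Its diagonal is $\sqrt{1+\vartheta\|u\|^2/m}\,\chi_n,\chi_{n-1},\dots,\chi_{n-m+1}$, and its superdiagonal is $\chi_{m-1},\dots,\chi_1$.

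With probability at least $0.99$, we have $\|G\|\le\sqrt n+\sqrt m+m^{1/4}$, and every $\chi_j$ above, including $\|u\|$ and $\|g\|$, is within $m^{1/4}$ of $\sqrt j$. Work on this event, and recall that $m^{-1/4}\le\gamma^2$.

*Gap and overlap.* The triangle inequality gives $\lambda_1\le9$, and rank-one interlacing gives $\lambda_2\le(1+\delta)^2+O(\gamma^2)$.

Let $M=\Xi\Xi^\top/n$, and consider its leading block of order $\lceil m^{1/4}\rceil$. Up to $O(\gamma^2)$ in norm, this block is tridiagonal with diagonal $1+\delta^2$, off-diagonal $\delta$, and an extra $\vartheta$ in position $(1,1)$. For that matrix, the vector $((1+\eta)^{-j})_j$ satisfies the eigenvalue equation with eigenvalue

$$(1+\delta)^2+\frac{\delta\eta^2}{1+\eta}\ge(1+\delta)^2+177\gamma$$

in every row but the last. The last row lowers the Rayleigh quotient by at most $(1+\eta)^{-m^{1/4}}=O(\gamma^2)$. Hence $\lambda_1\ge(1+\delta)^2+170\gamma$.

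It follows that $I\preceq B\preceq10I$, $\sigma_1\ge1/2$ and $\Delta_j\ge(\lambda_1-\lambda_j)/100$. In particular, $\Delta_2\ge\gamma$. Also,

$$\sqrt{\vartheta/m}\,|u^\top\hat u|\,\|g\|\ge\|X\|-\|G\|=\Omega(\gamma\sqrt n),$$

which gives the claimed overlap.

*Edge condition.* Condition (4) is trivial at $t=1$. For $\delta/800\le t<1$, the count is at most $m=O(dt^\beta)$.

For $\gamma\le t<\delta/800$, put $\ell=\lfloor\sqrt{\delta/(200t)}\rfloor\ge2$. Delete from $M$ the rows and columns with index $1$ modulo $\ell$, up to and including the first such index above $m/\ell^2$. This removes at most $m/\ell^3+2$ indices.

The matrix $M$ is nonnegative and tridiagonal. Up to $O(\gamma^2)$, it satisfies $M_{jj}\le1+\delta^2$ for $j\ge2$, and $M_{j,j+1}\le\delta\sqrt{1-j/m}$. What remains after the deletion consists of blocks of order $\ell-1$ and one tail block. Its norm is therefore at most

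$$1+\delta^2+2\delta\max\Big\{\cos\frac\pi\ell,\ \sqrt{1-\ell^{-2}}\Big\}+O(\gamma^2)\le(1+\delta)^2-\frac\delta{\ell^2}+O(\gamma^2)<\lambda_1-100t .$$

Since $\Delta_j\le t$ forces $\lambda_j\ge\lambda_1-100t$, interlacing bounds the count by

$$m/\ell^3+2=O\big(m(t/\delta)^{3/2}\big)=O(dt^\beta).\qquad\square$$
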